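# Short Sales and the Statistical Limits of Maximum Diversification in Gaussian Factor Markets

Claude

*Autonomous unpublished manuscript*

**Abstract:** An investor who estimates the maximum diversification portfolio can ban short sales, or allow them and regularize. We determine what each choice can guarantee out of sample. There are $T$ independent Gaussian observations on $N$ assets with $o(T)$ latent factors of any strength. The market contains a portfolio with bounded gross exposure and at least $k$ effective holdings and bets, where $k=o(N)$ and both $k/T$ and $N/T$ grow like powers of $T$. For a limit $L$ on gross exposure, we find the largest diversification ratio that any rule can guarantee, provided that $N$ is polynomially below $T^2$ or $L$ is polynomially below $\sqrt T$. Away from transition points there are three regimes. We obtain the exact constant in two and the exact order in the third.

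Short sales can be needed even when the optimal portfolio has no short position. If $N/T^2$ and $k/N$ are polynomially small, they bring no first-order gain for $k$ below $T(N/T)^{1/4}$, a constant factor from there to $\sqrt{NT}$, and a power of $T$ beyond. The Tikhonov, spectral cut-off and Landweber–Fridman portfolios miss this last gain for every tuning parameter.

**Keywords:** portfolio selection; maximum diversification; short sales; gross exposure; minimax estimation

**JEL Classification:** G11; C13; C58

## 1. Introduction

Choueifaty and Coignard (2008) proposed to hold the portfolio that maximizes the ratio of average asset volatility to portfolio volatility. In a large market this portfolio must be estimated from a short history, and there are two standard ways to limit the resulting error.

The first is to restrict short positions. Choueifaty et al. (2013) exclude them. Jagannathan and Ma (2003) explain why such a constraint can reduce risk even when the optimal portfolio violates it, and Fan et al. (2012) give error bounds that improve as the limit on gross exposure is tightened.

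The second is to allow short positions and regularize. Koné (2021) applies three spectral schemes to the sample covariance matrix and argues, following Maguire et al. (2014), that a ban on short sales leaves diversification unused. His efficiency result requires $N/\sqrt T\to0$. It does not cover the large markets that motivate the method, and it does not compare the two approaches.

A constraint is clearly costly when it excludes the optimal portfolio. We ask a statistical question: how much short selling does it take to *learn* a diversified portfolio that needs little or none? We answer it in the worst case over Gaussian approximate factor markets, under the growth conditions of Section 2. There are three main findings.

First, we obtain the best guaranteed diversification ratio as a function of the exposure limit (Proposition 1). The impossibility bounds apply to every rule. The rules that attain them need no knowledge of the number or strength of the factors, and no tuning.

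Second, a correct ban on short sales can cost a power of $T$, and we locate the two thresholds at which its cost changes (Corollary 1). Over a whole range of limits, the best guaranteed ratio is proportional to the permitted gross exposure, up to an explicit logarithmic factor.

Third, permission to sell short is not enough. The three spectral schemes can remain at order $\sqrt T$ whatever their tuning (Proposition 2). With of order $T\log N$ factors, every rule can remain near that level (Proposition 3).

Several strands of work are close to ours. Ding et al. (2021) and Chang et al. (2026) construct efficient minimum variance portfolios when the factors are strong enough. The latter require factor eigenvalues much larger than $(N/T)^2$. Gurdogan and Shkolnik (2024) correct the optimization bias caused by pervasive factors. The hardest markets in our problem have a factor that is too weak for these results. Kercheval and Sowunmi (2026) describe the long-only optimum for a known one-factor covariance matrix.

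In convex aggregation with an unrestricted design, least squares over the simplex is rate optimal among all estimators (Tsybakov 2003; Lecué 2013). Correct constraints can nevertheless harm least squares (Al-Ghattas 2026), and nonlinear predictors can improve on constrained least squares (Vaškevičius and Zhivotovskiy 2023). Our separation is between all portfolio rules that respect a constraint and those that do not.

Our impossibility proof uses the rare and weak effects of Ingster (1997) and Donoho and Jin (2004), which Da et al. (2024) apply to alphas. Without an exposure limit, our first regime involves the classification boundary of Donoho and Jin (2008), Jin (2009) and Ingster et al. (2009). Fan et al. (2013) extend that boundary to sparse precision matrices. To our knowledge, the dependence on the exposure limit is new, as is its attainment uniformly over latent factor markets with arbitrary loadings. Our penalty adapts the convex hulls of ridge functions of Barron (1993) and Bach (2017).

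Section 2 describes the markets and Section 3 the rules. Section 4 states the main result. Section 5 treats spectral regularization and markets with many factors, and Section 6 concludes. Proofs are in the appendices.

## 2. The Model

Excess returns $r_1,\dots,r_T\in\mathbb R^N$ are independent $\mathcal N(\mu,\Sigma)$, with $\mu$ and $\Sigma$ unknown. Let $\sigma_i=\Sigma_{ii}^{1/2}>0$, and let $\Gamma$ be the correlation matrix. We write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for a vector of ones.

A portfolio $\omega$ with $\omega'\sigma>0$ has risk weights $x_i=\omega_i\sigma_i/\omega'\sigma$. Its diversification ratio and gross exposure are
$$DR(\omega)=\frac{\omega'\sigma}{\sqrt{\omega'\Sigma\omega}}=\frac1{\sqrt{x'\Gamma x}},\qquad GE(\omega)=\|x\|_1 .$$
The portfolio is long-only exactly when $GE=1$. The quantities $DR^2$ and $|x|^{-2}$ are its effective numbers of bets and of holdings.

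Fix constants $\Lambda\ge1$ and $G\ge1$.

**Assumption A.** At most $K$ eigenvalues of $\Gamma$ exceed $\Lambda$.

This is the approximate factor structure of Chamberlain and Rothschild (1983). Factors may be weak or local, residuals may be correlated, and $\Gamma$ may be singular.

**Assumption B.** Some $x^*$ satisfies $\mathbf 1'x^*=1$, $\|x^*\|_1\le G$, $|x^*|^2\le1/k$ and $x^{*\prime}\Gamma x^*\le1/k$.

For $G=1$, the benchmark $x^*$ is long-only. Let $\mathcal M$ be the set of markets satisfying Assumptions A and B.

A rule is any measurable, possibly randomized, function $\hat\omega$ of the returns. For $1\le L\le\infty$, the best guaranteed diversification ratio is
$$\mathcal D(L)=\sup\Big\{d:\ \text{some rule has }\inf_{\mathcal M}P\big(DR(\hat\omega)\ge d,\ GE(\hat\omega)\le L\big)\ge\tfrac12\Big\}.$$
Any other fixed probability in $(0,1)$ gives the same results, apart from the constants in Proposition 1(iii) and Proposition 3.

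**Assumption C.** As $T\to\infty$, we have $1\le K=o(T)$, $k=o(N)$, and
$$\frac{\log(N/T)}{\log T}\to A,\qquad\frac{\log(k/T)}{\log T}\to S,\qquad\frac{\log L}{\log T}\to l,$$
with $0<S\le A<\infty$ and $0\le l\le\infty$. Either $A<1$ or $l<1/2$. If $G>1$, then $\liminf L>G$.

The condition "$A<1$ or $l<1/2$" prevents leverage from magnifying the errors in estimated volatilities. The impossibility bounds do not use it.

## 3. The Regularized Portfolio

An orthogonal transformation in time gives $T-1$ independent centered observations, which we divide into three blocks. The first gives sample volatilities $\tilde\sigma_i$. We divide the remaining returns of asset $i$ by $\tilde\sigma_i$, and collect the second and third blocks in an $N\times n$ matrix $X$ and an $N\times n_2$ matrix $Y$. Each rule selects a vector $\hat x$ and holds $\hat\omega_i=\hat x_i/\tilde\sigma_i$.

### 3.1. Regularization by Sorted Portfolios (SP)

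Fix a small $\varepsilon>0$, and give the first and third blocks $\lfloor\varepsilon T\rfloor$ observations each.

A *sorted portfolio* is a vector $(X\theta-t\mathbf 1)_+$ with $\theta\in\mathbb R^n$ and $t\in\mathbb R$. It scores each asset by a linear function of its own past returns and buys the assets above a cut-off. Let $\mathcal B$ be the closed convex hull of the sorted portfolios of Euclidean norm at most one, and put
$$\|x\|_X=\inf\{\rho_++\rho_-:\ x\in\rho_+\mathcal B-\rho_-\mathcal B,\ \rho_\pm\ge0\}.$$
The SP rule solves
$$\min_x\ \frac{|Y'x|}{\sqrt{n_2}}+(\log N)\,\|x\|_X\quad\text{subject to}\quad\mathbf 1'x=1,\ \ \|x\|_1\le\bar L,\tag{1}$$
where $\bar L=\max\{1,\,(1-1/\log T)\min(L,\sqrt T/\log^2T)\}$.

Problem (1) is convex, and the equally weighted portfolio is feasible with finite penalty. We do not claim that it can be solved in polynomial time.

### 3.2. Subspace Tikhonov Regularization (ST)

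Give the first two blocks $\lfloor T/4\rfloor$ observations each. The ST rule solves the least squares problem
$$\min_x\ \frac{|Y'x|^2}{n_2}+|x|^2\quad\text{subject to}\quad\mathbf 1'x=1,\ \ x\in\operatorname{span}(\mathbf 1,X).\tag{2}$$

Neither rule uses $k$, $K$, $G$ or $\Lambda$.

## 4. Asymptotic Properties of the Selected Portfolio

### 4.1. The Best Guaranteed Diversification Ratio

Define
$$l_0=\min\{l,\ (2S-A/2)_+\},\qquad L^*=\Big(\frac{N^3}{k^2T}\Big)^{1/4}.$$

**Proposition 1.** *Let Assumption C hold.*

*(i) If $l_0<A-S$, then*
$$\mathcal D(L)\sim\frac{1}{G\big(\sqrt{A-2l_0}-\sqrt{S-l_0}\big)}\sqrt{\frac{T}{2\log T}}.\tag{3}$$

*(ii) If $kL/N\to\infty$ and $l<3A/4-S/2$, then*
$$\mathcal D(L)\sim 8\,\frac{kL}{N}\sqrt{2T\log(L^*/L)}.\tag{4}$$

*(iii) There is a constant $C_0$, depending only on $\Lambda$, such that if $S>A/2$ and $L\ge C_0L^*$, then*
$$\mathcal D(L)\asymp\Big(\frac{k^2T}{N}\Big)^{1/4}.\tag{5}$$

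*In (i) and (ii), the SP rule attains a fraction $1-O(\varepsilon)$ of the stated value with probability tending to one, uniformly over $\mathcal M$. In (iii), the ST rule attains the stated order.*

*The same formulas hold if $\mathcal M$ is restricted to one-factor markets and the factor is observed. For $G=1$, they also hold if, in addition, the unconstrained optimum $\Sigma^{-1}\sigma$ is known to be long-only.*

**Proof.** In Appendices A and B.

**Comment on Proposition 1.** In the hardest markets for $G=1$, most assets have a small correlation with a common factor, and about $k$ unidentified assets have none. A good portfolio must put a substantial net weight on the second group.

A long-only investor can do so only by finding enough assets that are likely to belong to that group. An investor with gross exposure $L$ needs only two sets of assets whose probabilities of belonging to it differ by about $1/L$. She buys one set and sells the other. Leverage also magnifies idiosyncratic risk, which is why its benefit eventually stops.

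The harder half of the proposition is that no market in $\mathcal M$ is worse than these. In (i) and (ii), allowing $o(T)$ latent factors with arbitrary loadings and correlated residuals does not even change the constant. We give no sharp formula at the transitions between the three regimes.

### 4.2. The Value of Short Sales

**Corollary 1.** *Let Assumption C hold with $G=1$ and $0<S<A<1$. The best long-only guarantee is*
$$\mathcal D(1)\sim\frac{\sqrt T}{\sqrt{2\log(N/T)}-\sqrt{2\log(k/T)}}.$$
*Allowing short sales changes it as follows.*

| Number of bets | $\mathcal D(\infty)/\mathcal D(1)$ | Exposure that suffices |
|---|---|---|
| $S\le A/4$ | tends to $1$ | $1$ |
| $A/4<S<A/2$ | tends to $\dfrac{\sqrt A-\sqrt S}{\sqrt{A/2-S}}>1$ | $T^{2S-A/2}$ |
| $S>A/2$ | $T^{(2S-A)/4+o(1)}$ | $C_0L^*$ (for the optimal order) |

This follows by putting $l=0$ and $l=\infty$ in Proposition 1. The thresholds correspond to $k=T(N/T)^{1/4}$ and $k=\sqrt{NT}$.

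Under the same conditions, a fixed allowance such as a 130/30 mandate has $l=0$ and gives no first-order gain. The exposure needed to learn a portfolio can therefore be far larger than the exposure of the portfolio itself.

## 5. Comparison with Other Strategies and Markets

### 5.1. Spectral Regularization

The portfolios of Koné (2021) are proportional to $\psi(\hat\Sigma)\hat\sigma$, where $\hat\Sigma$ and $\hat\sigma$ are the sample covariance matrix and volatilities. The three choices of $\psi$ are:

- Tikhonov: $\psi(\lambda)=1/(\lambda+\alpha)$.
- Spectral cut-off: $\psi(\lambda)=1\{\lambda\ge\alpha\}/\lambda$.
- Landweber–Fridman: $\psi(\lambda)=\{1-(1-c\lambda)^{1/\alpha}\}/\lambda$, with $0<c<1/\|\hat\Sigma\|$ and $1/\alpha$ an integer.

**Proposition 2.** *Under Assumption C, there are one-factor markets in $\mathcal M$ whose optimal portfolio is long-only with $DR\ge\sqrt{N/8}$, and in which the following holds. With probability tending to one, all three spectral portfolios have $DR\le40\sqrt T$, simultaneously for all tuning parameters.*

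**Proof.** In Appendix C.

When $S>A/2$, these portfolios therefore miss the order (5) by a power of $T$. No data-driven choice of $\alpha$ can repair this.

### 5.2. Markets with Many Factors

**Proposition 3.** *Let $N$ and $k$ grow as in Assumption C. There are constants $C_1,C_2$ such that, if $K\ge C_1T\log N$, then $\mathcal D(\infty)\le C_2\sqrt{T\log N}$ for large $T$.*

**Proof.** In Appendix C.

Up to a logarithm, our restriction on the number of factors is thus necessary for short sales to raise the guarantee by a power of $T$ above $\sqrt T$.

## 6. Conclusions

In the Gaussian factor markets studied here, short positions have a statistical use apart from their role in the optimal portfolio. They let the investor act on weak evidence about many assets at once. Proposition 1 measures this effect as a function of the exposure limit, and Corollary 1 shows when it is absent, moderate or large.

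The results support allowing short sales in richly diversifiable markets, but the gain requires a different regularization from the three spectral schemes. They are asymptotic worst-case statements. They do not address expected returns or trading costs, and we report no empirical evidence.

## Appendix A. Proof of Proposition 1: Attainability

All estimates are uniform over $\mathcal M$. Constants $C,c>0$ may depend on $\varepsilon,\Lambda,G$ and the limits in Assumption C. The constants in $O(\varepsilon)$ are absolute.

### A.1. Standardization

Put $a_i=\sigma_i/\tilde\sigma_i$. By chi-square tail bounds, with probability tending to one,
$$\max_i|a_i-1|\le\delta:=C\sqrt{\log N/T}.$$
We condition on a first block with this property.

By Assumption A, the columns of $X$ and $Y$ have covariance
$$\tilde\Gamma=\operatorname{diag}(a)\,\Gamma\operatorname{diag}(a)=BB'+\Psi,\qquad0\preceq\Psi\preceq2\Lambda I.$$
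Here $B$ is $N\times K$ with rows $b_i'$, and $|b_i|^2+\Psi_{ii}=a_i^2$. We may write $X=BF'+U$ and $Y=BF_2'+U_2$. The four random matrices are independent, $F$ and $F_2$ have standard Gaussian entries, and the columns of $U$ and $U_2$ are independent $\mathcal N(0,\Psi)$.

The singular values of an $n\times j$ standard Gaussian matrix with $j\le n$ lie in $\sqrt n\pm(\sqrt j+u)$ with probability at least $1-2e^{-u^2/2}$. The upper bound holds for all $j$ (Davidson and Szarek 2001). Since $K=o(T)$, we may assume that the singular values of $F/\sqrt n$ and $F_2/\sqrt{n_2}$ are $1+o(1)$.

Normalize the vector $(x_i^*/a_i)$ to have sum one, and call it $w$. Then
$$\|w\|_1\le G+o(1),\qquad|w|^2\le\frac{1+o(1)}k,\qquad|B'w|^2\le\frac{1+o(1)}k,\tag{A1}$$
and $w\ge0$ if $G=1$.

If $\mathbf 1'x=1$ and $\delta\|x\|_1<1$, the portfolio $\omega_i=x_i/\tilde\sigma_i$ satisfies
$$DR(\omega)\ge\frac{1-\delta\|x\|_1}{\sqrt{x'\tilde\Gamma x}},\qquad GE(\omega)\le\frac{(1+\delta)\|x\|_1}{1-\delta\|x\|_1}.\tag{A2}$$
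Since $\delta\bar L=o(1/\log T)$, every feasible point of (1) has $GE\le L$ for large $T$. When $\bar L=1$, this holds because the point is long-only.

### A.2. The Third Block

**Lemma A1.** *With probability tending to one, the solution $\hat x$ of (1) satisfies, for every feasible $x$,*
$$\sqrt{\hat x'\tilde\Gamma\hat x}\le(1+o(1))\big(|B'x|+2\log N\,\|x\|_X\big).$$

**Proof.** Fix $X$. The support of a sorted portfolio is cut out of the $N$ rows of $X$ by a half-space. By Sauer's lemma there are at most $(N+1)^{n+1}$ such supports. The sorted portfolios with a given support lie in a subspace of dimension at most $n+1$.

Apply the singular value bound on each subspace and take a union bound. With probability tending to one, $|U_2'v|\le C\sqrt{T\log N}\,|v|$ for every sorted portfolio $v$. By convexity,
$$|U_2'x|/\sqrt{n_2}\le C\sqrt{\log N}\,\|x\|_X\quad\text{for all }x.$$
Also $\sqrt{x'\Psi x}\le C|x|\le C\|x\|_X$, and $|F_2B'x|/\sqrt{n_2}=(1+o(1))|B'x|$.

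The objective in (1) therefore lies between $(1-o(1))\sqrt{x'\tilde\Gamma x}$ and $(1+o(1))|B'x|+2\log N\,\|x\|_X$. ∎

### A.3. An Ideal Portfolio for Parts (i) and (ii)

Let $D$ be the right side of (3) or (4). We choose a working exposure $\ell$.

- In (i), take $\ell=1$ if $G=1$ and $l_0=0$. Otherwise take $\ell=\min\{(G+L)/2,\,2GT^{l_0}\}$.
- In (ii), take $\ell=(1-\varepsilon)L$, which tends to infinity.

The hypothesis of (i) gives $A-2l_0>S-l_0>0$. The hypotheses of (ii) give $S>A/2$ and $l<A/2$. By Assumption C, it follows in both cases that $\ell\le T^{1/2-c}$. Unless $\ell=1$, both $\ell/G$ and $\bar L/\ell$ are eventually bounded below by a constant greater than one.

For $g\sim\mathcal N(0,1)$, let $H(y)=E(y+g)_+$ and $H_i(y)=E(y+a_ig)_+$. Define $m$, $z$ and $\tau$ by
$$m=\ell^2D^2\log^4N,\qquad NH(-z)=m,\qquad\tau=(1-2\varepsilon)\sqrt n .$$
As $y\to\infty$, $H(-y)\sim\varphi(y)/y^2$, where $\varphi$ is the Gaussian density. Hence
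$$z^2\sim2(A-2l_0)\log T\ \text{ in (i)},\qquad z^2\sim8\log(L^*/L)\ \text{ in (ii)}.$$
In both cases $z^2\asymp\log T$ and $\ell\delta z^2\to0$.

Each $H_i$ is strictly increasing and log-concave, and $y_+\le H_i(y)\le y_++1$. From $H_i(y)=a_iH(y/a_i)$ and Mills' ratio,
$$\frac{H_i(-y)}{H(-y)}=1+O(\delta z^2)\ \ (0\le y\le2z),\qquad\frac{H_i'(-y)}{H_i(-y)}\sim y\ \ (z/2\le y\le2z).\tag{A3}$$

**Lemma A2.** *There are $e\in\mathbb R^K$ with $|e|\le1$, numbers $t_\pm$, and $0\le c_\pm\le\ell/m$ with the following property. Put*
$$s=-\tau Be,\qquad\bar v^\pm_i=c_\pm H_i(\pm s_i-t_\pm),\qquad\bar x=\bar v^+-\bar v^-.$$
*Then $\mathbf 1'\bar x=1$, and*
$$\mathbf 1'(\bar v^++\bar v^-)\le(1+o(1))\ell,\qquad|\bar v^\pm|^2\le\frac{Cz\ell^2}m,\qquad|B'\bar x|\le\frac{1+O(\varepsilon)}D.$$
*If $\ell=1$, then $c_-=0$.*

**Proof.** In each part we specify $c_\pm$ and continuous functions $t_\pm(e)$ that give $\mathbf 1'\bar x=1$. By Brouwer's theorem, the map sending $e$ to the projection of $e+B'\bar x(e)$ on the unit ball has a fixed point. At that point $e'B'\bar x=|B'\bar x|$. Writing $\mathcal R=(w-\bar x)'s$ and using (A1), we get
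$$0\le\tau|B'\bar x|=-s'\bar x\le\mathcal R+2\sqrt{T/k}.\tag{A4}$$
This reduces the $K$-factor problem to a bound on the scalar $\mathcal R$.

*Part (i).* Put $p_\pm=(\ell\pm1)/2$ and $c_\pm=p_\pm/m$. Choose $t_\pm$ so that $\sum_iH_i(\pm s_i-t_\pm)=m$. Then $\mathbf 1'\bar v^\pm=p_\pm$.

Let $w^\pm$ be the positive and negative parts of $w$, and let $u=(\ell-\|w\|_1)/2\ge0$. Then $\mathbf 1'w^\pm+u=p_\pm$, so
$$\mathcal R=\sum_\pm\sum_i\Big(w_i^\pm+\frac uN-\bar v_i^\pm\Big)\nu_i^\pm,\qquad\nu_i^\pm=\pm s_i-t_\pm+z.$$
The shifts by $z-t_\pm$ are allowed because the brackets sum to zero for each sign.

If $\ell=1$, the minus sum vanishes. Otherwise $p_\pm\asymp\ell$. We treat one sign and drop it from the notation. Write $\bar v_i=V_i(\nu_i)$, where $V_i(\nu)=pH_i(\nu-z)/m$. By (A3), $V_i(0)=(p+o(1))/N$.

Suppose first that $\nu_i\le0$. Log-concavity and (A3) give $\bar v_i\le V_i(0)e^{-z|\nu_i|/2}$. The $i$th term is then at most
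$$|\nu_i|e^{-z|\nu_i|/2}\Big(V_i(0)-\frac uN\Big)\le\frac{G+1}{zN}.$$

Suppose next that $\nu_i>0$. Let $\Delta_i(\nu)=V_i(\nu)-V_i(0)$ and $\tilde w_i=w_i+|p/N-V_i(0)|=w_i+o(1/N)$. The $i$th term is at most $(\tilde w_i-\Delta_i(\nu_i))\nu_i$. If $\bar\nu_i\ge0$ satisfies $\Delta_i(\bar\nu_i)\ge2\tilde w_i$, monotonicity bounds this by
$$\tilde w_i\bar\nu_i-\tfrac12\Delta_i(\nu_i)\nu_i .$$

To choose $\bar\nu_i$, define $z_1$ by $pH(-z_1)/m=4\log N/k$. Since $pk/m=T^{S-l_0+o(1)}$, we have $z_1^2\sim2(S-l_0)\log T$. There are two kinds of assets.

- If $\tilde w_i\le\log N/k$, take $\bar\nu_i=z-z_1$. This is valid by (A3) and because $p/N=o(1/k)$.
- Otherwise take $\bar\nu_i=z+1+2m\tilde w_i/p$. This is valid because $H_i(y)\ge y$ and $V_i(0)\le p/m$.

Since $|\tilde w|^2=O(1/k)$, assets of the second kind have total weight $O(1/\log N)$. They contribute $O(z/\log N+m/(pk))=o(1)$ to $\sum\tilde w_i\bar\nu_i$.

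For both signs $z-z_1\sim\sqrt T/(GD)$. Summing, and using $\|w\|_1\le G+o(1)$, gives
$$\mathcal R+\tfrac12\sum_\pm\sum_{\nu_i>0}\Delta_i(\nu_i)\nu_i\le(1+o(1))\frac{\sqrt T}{D}.\tag{A5}$$
With (A4), this proves the bound on $|B'\bar x|$. It also shows that the double sum in (A5) is $O(z)$.

If $\nu_i\le z$, then $\bar v_i\le p/m$. If $\nu_i>z$, then $\bar v_i\le p\nu_i/m$ and $\bar v_i\le2\Delta_i(\nu_i)$. Hence $|\bar v|^2\le(p/m)(p+Cz)$, as required.

*Part (ii).* Put $c_\pm=\ell/(2m)$, $t_\pm=z\pm t$ and $\nu_i=s_i-t$. Then
$$\bar x_i=\frac{\ell}{2m}\{H_i(\nu_i-z)-H_i(-\nu_i-z)\}.$$
This is an odd function of $\nu_i$. Its slope is
$$\frac\ell{2m}P(|\nu_i+a_ig|>z)\ge\frac\ell{2m}P(|a_ig|>z)\ge\kappa,$$
where $\kappa=(1-o(1))\ell z/N$ by (A3). Choose the unique $t$ for which $\mathbf 1'\bar x=1$.

Let $J=\sum_i\bar x_i\nu_i\ge\kappa|\nu|^2$. Then
$$\mathcal R=w'\nu-J\le|w|\sqrt{J/\kappa}-J\le\frac{|w|^2}{4\kappa}\le(1+o(1))\frac{N}{4k\ell z}.\tag{A6}$$
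We have $D\sim4kLz\sqrt T/N$ and $D^2=o(k)$. Thus (A4) gives the bound on $|B'\bar x|$.

The first inequality in (A6), with (A4), also gives $J\le|w|^2/\kappa+4\sqrt{T/k}=o(1/z)$.

If $|\nu_i|\le1/(z\sqrt\ell)$, then $\bar v_i^++\bar v_i^-=(1+o(1))\ell/N$ by (A3). For the other assets, $\bar v_i^++\bar v_i^-\le|\bar x_i|+(1+o(1))\ell/N$, and the sum of their $|\bar x_i|$ is at most $Jz\sqrt\ell=o(\ell)$. This proves the bound on the total mass.

Finally, $\bar v_i^\pm\le c_\pm$ when $\pm\nu_i\le z$. Otherwise $\bar v_i^\pm\le c_\pm|\nu_i|$ and $\bar v_i^\pm\le2|\bar x_i|$. Therefore $|\bar v^\pm|^2\le c_\pm(2\ell+2J)$. ∎

### A.4. Building the Ideal Portfolio from Sorted Portfolios

Condition on $F$. For $\gamma\in\mathbb R^K$ with $|\gamma|\le(1-\varepsilon)\sqrt n$, the minimum norm solution of $F'\theta=\gamma$ has norm at most one. Adding a multiple of a fixed unit vector in $\ker F'$ gives a solution $\theta(\gamma)$ of norm exactly one. Then
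$$X\theta(\gamma)=B\gamma+U\theta(\gamma),\qquad U\theta(\gamma)\sim\mathcal N(0,\Psi).$$

Let $\zeta\sim\mathcal N(0,I_K)$ be an auxiliary variable, and let $\mathcal E=\{|\zeta|\le\varepsilon\sqrt n\}$. Since $K=o(n)$, we have $P(\mathcal E^c)\le e^{-cn}$. Define
$$v^\pm=c_\pm\,E_\zeta\Big[1_{\mathcal E}\big(\pm X\theta(\zeta-\tau e)-t_\pm\mathbf 1\big)_+\Big].$$
The average over $\zeta$ equalizes the noise across assets. Indeed, coordinate $i$ of $B(\zeta-\tau e)+\mathcal N(0,\Psi)$ has law $\mathcal N(s_i,a_i^2)$, however that variance is split between factors and residual.

We first bound two deterministic quantities. By log-concavity and (A3), $H_i'(y)\le3zH_i(y)$ for $y\ge-2z$. For $y<-2z$, we have $H_i'(y)\le H(-z)=m/N$. By Lemma A2,
$$Q_\pm:=c_\pm^2\sum_iH_i'(\pm s_i-t_\pm)\le\frac{Cz\ell^2}m .$$
We use the Gaussian Poincaré inequality: $\operatorname{Var}f(Z)\le\|\Psi\|\,E|\nabla f(Z)|^2$ for $Z\sim\mathcal N(0,\Psi)$. Its one-dimensional form gives
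$$R_\pm^2:=c_\pm^2\sum_iE(\pm s_i-t_\pm+a_ig)_+^2\le|\bar v^\pm|^2+2Q_\pm\le\frac{Cz\ell^2}m .$$

Put $\rho=\ell\sqrt{z/m}=\sqrt z/(D\log^2N)$. Three conclusions follow.

1. Since $v^\pm$ is an average of sorted portfolios, $E\|v^\pm\|_X\le R_\pm\le C\rho$.
2. By the Cauchy–Schwarz inequality, $|Ev^\pm-\bar v^\pm|\le e^{-cn/2}R_\pm$. This remains negligible after multiplication by $\|B\|\le2\sqrt N$ or by $|\mathbf 1|$.
3. For $h\in\mathbb R^N$, Jensen's inequality in $\zeta$ and the Poincaré inequality for fixed $\zeta$ give
$$\operatorname{Var}(h'v^\pm)\le2\Lambda c_\pm^2\sum_ih_i^2H_i'(\pm s_i-t_\pm).$$

Apply the last bound to $h=\mathbf 1$, and sum it over the columns of $B$ using $|b_i|^2\le2$. We obtain
$$|\mathbf 1'(v^\pm-\bar v^\pm)|+|B'(v^\pm-\bar v^\pm)|=O_P(\rho).$$

Let $x^\circ=(v^+-v^-)/\mathbf 1'(v^+-v^-)$. Its denominator is $1+o_P(1)$, and $\|x^\circ\|_1\le(1+o_P(1))\ell$. If $\ell=1$, it is long-only. Thus $x^\circ$ is feasible in (1) with probability tending to one. Moreover,
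$$|B'x^\circ|\le\frac{1+O(\varepsilon)+o_P(1)}D,\qquad\log N\,\|x^\circ\|_X=o_P(1/D).$$
Lemma A1 and (A2) now prove attainability in (i) and (ii). ∎

### A.5. Part (iii)

Let $\alpha=\sqrt{N/T}$, and let $\bar x$ minimize $|B'x|^2+\alpha|x|^2$ subject to $\mathbf 1'x=1$. By (A1), the minimum $V$ is at most $2\alpha/k$. With $\Pi=I-\mathbf 1\mathbf 1'/N$, the first-order condition is
$$\bar x=\mathbf 1/N-\Pi BB'\bar x/\alpha .$$

Let $\theta$ be the minimum norm solution of $F'\theta=-B'\bar x/\alpha$. Then $|\theta|^2\le CV/(T\alpha^2)=CV/N$. The vector
$$x^\circ=\mathbf 1/N+\Pi X\theta=\bar x+\Pi U\theta$$
is feasible in (2). Given $F$,
$$E\,x^{\circ\prime}(\tilde\Gamma+I)x^\circ\le CV+2\Lambda|\theta|^2\operatorname{tr}(\tilde\Gamma+I)\le CV .$$

The subspace in (2) is independent of $Y$ and has dimension at most $(1/2+o(1))n_2$. By the singular value bound, sample and true variances on it agree within constant factors, with probability tending to one. Markov's inequality then gives $\hat x'(\tilde\Gamma+I)\hat x\le C\alpha/k$ with probability at least $3/4$.

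On this event $\|\hat x\|_1\le\sqrt N|\hat x|\le CL^*$. The hypotheses of (iii) and Assumption C give $\delta L^*\to0$. By (A2), $DR^2\ge ck\sqrt{T/N}$ and $GE\le C_0L^*$. The constants in this subsection depend only on $\Lambda$. ∎

## Appendix B. Proof of Proposition 1: Impossibility

### B.1. A Prior on Markets

Fix a small $\varepsilon>0$. Put $G_0=G$ in (i) and $G_0=1$ in (ii) and (iii). Let $\pi=(1+\varepsilon)G_0^2k/N$, which tends to zero.

Draw independent types $\xi_i\in\{-1,0,1\}$. Type $1$ has probability $\pi$. Type $-1$ has probability $\pi$ if $G_0>1$ and is absent otherwise. For a sequence $\eta\to0$, set
$$\varrho_i=\eta\Big(1-\frac{\xi_i}{G_0}\Big),\qquad\sigma_i=(1-\varrho_i^2)^{-1/2},\qquad\beta_i=\sigma_i\varrho_i,\qquad r_{it}=\beta_if_t+u_{it},\tag{B1}$$
where all $f_t$ and $u_{it}$ are independent standard Gaussians. Then $\Gamma=\varrho\varrho'+\operatorname{diag}(1-\varrho_i^2)$ satisfies Assumption A with one factor.

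With probability tending to one, each nonzero type present has at least $G_0^2k$ members. Spread risk weight $(G_0+1)/2$ evenly over type $1$, and $-(G_0-1)/2$ over type $-1$. This portfolio has no factor exposure and satisfies Assumption B.

When $G_0=1$, the vector $\Sigma^{-1}\sigma$ has entries $1$ on type $1$ and $\sigma_i/(1+|\beta|^2)$ on type $0$. The unconstrained optimum is then long-only.

It suffices to show that, under this prior, every rule achieves $DR\ge d$ and $GE\le L$ with small probability, for the values of $d$ chosen below.

Reveal $f$ to the investor, and condition on a value with $|f|^2/T\to1$. Put $\gamma=\eta\sqrt T/G_0$. For asset $i$, the likelihood ratio of type $\pm1$ to type $0$ is
$$\lambda_i^\pm=\exp(\pm\gamma_\pm Z_i-\gamma_\pm^2/2),\qquad\gamma_\pm\sim\gamma,$$
where $Z_i$ is standard Gaussian under type $0$.

Given the data, the types are independent. The posterior probabilities are $\pi_i^\pm=\pi\lambda_i^\pm/M_i$, where $M_i\ge1/2$ is the density of the mixture relative to type $0$. Changing measure to type $0$ gives, for real $j\ge1$,
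$$E(\pi_i^\pm)^j\le2^{j-1}\pi^j\exp\{j(j-1)\gamma_\pm^2/2\}.\tag{B2}$$

### B.2. A Bound for Every Rule

For $t\ge0$ and $d\ge T^{1/3}$, define
$$Q=\sum_\pm\sum_i(|\pi_i^\pm-\pi|-t)_+^2,\qquad M=tL+\sqrt Q/d .$$
The first sum is over the types present, and $tL=0$ if $t=0$.

Let $\omega$ be the output of any rule, and put $W_\pm=\sum_i\omega_i1\{\xi_i=\pm1\}$. Given the data, $W_\pm$ has mean $\sum_i\omega_i\pi_i^\pm$ and variance at most $|\omega|^2/4$. Split each $\pi_i^\pm-\pi$ at level $t$ and apply Chebyshev's inequality. With probability tending to one,
$$|W_\pm-\pi\mathbf 1'\omega|\le t\|\omega\|_1+(\sqrt Q+\log T)|\omega|.\tag{B3}$$

Suppose that (B3) holds, that $M\le1$, and that $DR(\omega)\ge d$ and $GE(\omega)\le L$. By homogeneity, take $\omega'\sigma=1$. Since $\sigma_i\ge1$ and $\Sigma\succeq I$, we have $\|\omega\|_1\le L$ and $|\omega|\le1/d$. Hence $|W_\pm-\pi\mathbf 1'\omega|\le M+o(1)$.

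Volatilities are constant within each type and tend to one. It follows that $\mathbf 1'\omega=1+o(1)$ and $|W_\pm|\le M+o(1)$. The factor exposure alone gives
$$\frac1d\ge\beta'\omega=\eta\Big(1-\frac1{G_0}\sum_i\omega_i\sigma_i\xi_i\Big)\ge\eta\big(1-\chi M-o(1)\big),\tag{B4}$$
where $\chi=1$ if $G_0=1$ and $\chi=2$ otherwise. In each part we choose $\gamma$, $t$ and $d$ to contradict (B4).

### B.3. The Three Regimes

*Part (i).* Let $A_0=A-2l_0$ and $S_0=S-l_0$. Put
$$h=\sqrt{A_0}-\sqrt{S_0},\qquad j=\frac{\sqrt{A_0}}h,\qquad\gamma=(1-\varepsilon)h\sqrt{2\log T},\qquad d=\frac1{(1-5\varepsilon)\eta}.$$
Then $j>1$, and $d$ is $1+O(\varepsilon)$ times the right side of (3). There are two cases.

- If $l_0=(2S-A/2)_+$, then $j\le2$ and $(j-2)l_0=0$. Take $t=0$. Each summand of $Q$ has mean at most $E(\pi_i^\pm)^2\le E(\pi_i^\pm)^j$.
- Otherwise $l_0=l$ and $j>2$. Take $t=\varepsilon/L$, which eventually exceeds $\pi$ because $l<A-S$. Each summand of $Q$ is at most $t^{2-j}(\pi_i^\pm)^j$.

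In both cases (B2) gives $EQ/d^2\le T^{\vartheta+o(1)}$, where
$$\vartheta=A_0-j(A_0-S_0)+j(j-1)(1-\varepsilon)^2h^2=-\{1-(1-\varepsilon)^2\}\sqrt{A_0S_0}<0 .$$
Thus $M\le2\varepsilon$ with probability tending to one, which contradicts (B4).

*Part (ii).* Put
$$z=\sqrt{8\log(L^*/L)},\qquad\gamma=\frac N{2kLz},\qquad t=(1+2\varepsilon)\pi\gamma z,\qquad d=\frac1{(1/2-3\varepsilon)\eta}.$$
Then $d$ is $1+O(\varepsilon)$ times the right side of (4), and $\gamma\sqrt{\log N}\to0$.

With probability tending to one, all $|Z_i|\le2\sqrt{\log N}$. On this event,
$$|\pi_i^+-\pi|=\frac{\pi(1-\pi)|\lambda_i^+-1|}{M_i}\le(1+o(1))\pi\gamma(|Z_i|+\gamma).$$
Only assets with $|Z_i|>(1+\varepsilon)z$ contribute to $Q$, and each contributes $O(L^{-2})$. Their expected number is $o(Ne^{-z^2/2})=o(NL^4/L^{*4})$. Hence $Q=o_P(k^2L^2T/N^2)=o_P(d^2)$.

Since $tL=(1+\varepsilon)(1+2\varepsilon)/2$, we have $M\le1/2+2\varepsilon$ with probability tending to one. This contradicts (B4).

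*Part (iii).* Put $\gamma^4=c_0NT/k^2$, $t=0$ and $d=2/\eta$. Then $\gamma\to0$ and $d\asymp(k^2T/N)^{1/4}$. Changing measure as in (B2),
$$EQ\le2N\pi^2(e^{\gamma_+^2}-1)\le Ck^2\gamma^2/N .$$
So $EQ/d^2\le Cc_0$. For small $c_0$, we have $M\le1/4$ with probability at least $9/10$, which contradicts (B4). ∎

## Appendix C. Proofs of Propositions 2 and 3

**Proof of Proposition 2.** Use (B1) with $G_0=1$, exactly $\lceil N/8\rceil$ assets of type $1$, and $\eta=1/(10\sqrt T)$. This market belongs to $\mathcal M$ for large $T$. Its optimum is long-only and has $DR\ge\sqrt{N/8}$.

Here let $X=\beta f'+U$ contain all the centered observations, without standardization. Let $P$ be the projection on its column space. Since $N/T\to\infty$, the following hold with probability tending to one:

- the singular values of $X$ are at least $0.8\sqrt N$;
- $|X'\mathbf 1|\le0.1N$, so that $|P\mathbf 1|\le\sqrt N/8$;
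- $|U'\xi|\le\sqrt{NT}$ and $\max_i|\hat\sigma_i-1|=o(1)$.

For the Tikhonov and Landweber–Fridman schemes, $0\le\psi(\lambda)\le\psi(0)$ on the spectrum, with $\psi(0)$ defined by continuity. Thus $\omega=\psi(\hat\Sigma)\hat\sigma/\psi(0)$ satisfies
$$|\omega-\mathbf 1|\le|\hat\sigma-\mathbf 1|+|P\hat\sigma|\le0.2\sqrt N .$$
It follows that $\beta'\omega\ge\eta N/2$ and $\sigma'\omega\le2N$. Hence $DR\le4/\eta=40\sqrt T$.

The spectral cut-off portfolio has the form $\omega=X\theta$, as does any spectral portfolio with $\psi(0)=0$. Since $\xi'\beta=0$,
$$|\xi'\omega|\le|U'\xi|\,|\theta|\le2\sqrt T\,|\omega| .$$
We have $\sigma=\xi+\beta/\eta$ and $\omega'\Sigma\omega=|\omega|^2+(\beta'\omega)^2$. Therefore $DR\le2\sqrt T+1/\eta=12\sqrt T$. ∎

**Proof of Proposition 3.** Divide the assets into $M=\lfloor C_1T\log N\rfloor$ groups of nearly equal size. Consider vectors in $\{1,2\}^M$ whose first half consists of ones. By the Varshamov–Gilbert bound, there is a set $\mathcal V$ of at least $e^{cM}$ such vectors with pairwise angles at least $c$, for an absolute constant $c>0$.

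For $v\in\mathcal V$, let the vector of group factors be $\mathcal N(0,I-vv'/|v|^2)$. Each return is its group factor plus an independent standard Gaussian residual. Assumption A holds. The long-only portfolio that spreads $v_j$ evenly over group $j$ has no factor exposure and has of order $N$ effective holdings and bets. So Assumption B holds too.

Let a portfolio have group totals $y\in\mathbb R^M$. Then $\omega'\sigma\le\sqrt{2M}\,|y|$, and its volatility is at least $|y|\sin\angle(y,v)$. For a large enough constant $C$, a portfolio with $DR\ge C\sqrt M$ therefore identifies $v$.

Compare these markets with the one whose group factors are $\mathcal N(0,I)$. Relative to it, each has its variance reduced in a single direction, by a factor of at most $N+1$. The Kullback–Leibler divergence is thus at most $\tfrac12\log(N+1)$ per period. By Fano's inequality, the average probability of identifying $v$ is at most
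$$\frac{\tfrac T2\log(N+1)+\log2}{cM},$$
which is below $1/2$ for large $C_1$. ∎

## References

Al-Ghattas, Omar. 2026. Risk reversal for least squares estimators under nested convex constraints. arXiv:2601.16041.

Bach, Francis. 2017. Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research* 18(19): 1–53.

Barron, Andrew R. 1993. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory* 39: 930–45.

Chamberlain, Gary, and Michael Rothschild. 1983. Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* 51: 1281–304.

Chang, Jinyuan, Yi Ding, Zhentao Shi, and Bo Zhang. 2026. Zero variance portfolio. arXiv:2602.19462.

Choueifaty, Yves, and Yves Coignard. 2008. Toward maximum diversification. *Journal of Portfolio Management* 35: 40–51.

Choueifaty, Yves, Tristan Froidure, and Julien Reynier. 2013. Properties of the most diversified portfolio. *Journal of Investment Strategies* 2: 49–70.

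Da, Rui, Stefan Nagel, and Dacheng Xiu. 2024. The statistical limit of arbitrage. NBER Working Paper.

Davidson, Kenneth R., and Stanislaw J. Szarek. 2001. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 317–66.

Ding, Yi, Yingying Li, and Xinghua Zheng. 2021. High dimensional minimum variance portfolio estimation under statistical factor models. *Journal of Econometrics* 222: 502–15.

Donoho, David, and Jiashun Jin. 2004. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics* 32: 962–94.

Donoho, David, and Jiashun Jin. 2008. Higher criticism thresholding: Optimal feature selection when useful features are rare and weak. *Proceedings of the National Academy of Sciences* 105: 14790–95.

Fan, Jianqing, Jingjin Zhang, and Ke Yu. 2012. Vast portfolio selection with gross-exposure constraints. *Journal of the American Statistical Association* 107: 592–606.

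Fan, Yingying, Jiashun Jin, and Zhigang Yao. 2013. Optimal classification in sparse Gaussian graphic model. *Annals of Statistics* 41: 2537–71.

Gurdogan, Hubeyb, and Alex Shkolnik. 2024. The quadratic optimization bias of large covariance matrices. arXiv:2410.03053.

Ingster, Yuri I. 1997. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics* 6: 47–69.

Ingster, Yuri I., Christophe Pouet, and Alexandre B. Tsybakov. 2009. Classification of sparse high-dimensional vectors. *Philosophical Transactions of the Royal Society A* 367: 4427–48.

Jagannathan, Ravi, and Tongshu Ma. 2003. Risk reduction in large portfolios: Why imposing the wrong constraints helps. *Journal of Finance* 58: 1651–83.

Jin, Jiashun. 2009. Impossibility of successful classification when useful features are rare and weak. *Proceedings of the National Academy of Sciences* 106: 8859–64.

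Kercheval, Alec, and Ololade Sowunmi. 2026. The long-only minimum variance portfolio in a one-factor market: Theory and asymptotics. arXiv:2604.09986.

Koné, N'Golo. 2021. Regularized maximum diversification investment strategy. *Econometrics* 9: 1.

Lecué, Guillaume. 2013. Empirical risk minimization is optimal for the convex aggregation problem. *Bernoulli* 19: 2153–66.

Maguire, Phil, Philippe Moser, Kieran O'Reilly, Conor McMenamin, Robert Kelly, and Rebecca Maguire. 2014. Maximizing positive portfolio diversification. In *IEEE Conference on Computational Intelligence for Financial Engineering & Economics*, 174–81.

Tsybakov, Alexandre B. 2003. Optimal rates of aggregation. In *Learning Theory and Kernel Machines*, 303–13.

Vaškevičius, Tomas, and Nikita Zhivotovskiy. 2023. Suboptimality of constrained least squares and improvements via non-linear predictors. *Bernoulli* 29: 473–95.
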